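# Nonparametric Estimation of Drift, Volatility and Jumps for Square-Root Jump-Diffusions

Claude

*Autonomous unpublished manuscript*

*Abstract:* We consider a stationary jump-diffusion on the half-line, observed at a fixed time step, whose diffusion coefficient, drift and Lévy density are three unknown functions. We assume square-root volatility at the origin, mean reversion of linear order, and upward jumps of finite, state-independent intensity with sufficiently light exponential tails. The three functions have smoothness $r$, $r-1$ and $s$, where $r,s\ge\nu_*+11$ and $\nu_*$ bounds the Feller index. For every step size, we prove that the law of two consecutive observations determines all three functions, with Lipschitz stability in local norms of negative order. On compact subsets of $(0,\infty)$, one minimum distance estimator attains the rates $n^{-r/(2r+3)}$ and $n^{-(r-1)/(2r+3)}$ for the diffusion coefficient and the drift, each corrected by a truncated moment of the jumps, and the rate $n^{-s/(2s+2\nu_*+5)}$ for the Lévy density. These rates are minimax when the radius of the parameter class is large enough.

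## 1 Introduction and main results

Let $B$ be a Brownian motion and $N$ an independent Poisson random measure with intensity $dt\,k(z)dz$. Consider the nonnegative solution of

$$dX(t)=b(X(t))dt+\sqrt{2a(X(t))}\,dB(t)+\int_0^\infty zN(dt,dz).\tag{1.1}$$

The choice

$$a(x)=cx,\qquad b(x)=c(\nu-\gamma x),\qquad c,\nu,\gamma>0,\tag{1.2}$$

gives the *jump-diffusion CIR model* of interest rates; see Cox et al. (1985) and Ahn and Thompson (1988). Xu (2013) proposed a minimum distance estimator of $k$ from low frequency observations of this model, with $a$ and $b$ known. In applications they are not known, and the affine form itself is in doubt; see Aït-Sahalia (1996) and Johannes (2004). We ask whether $a$, $b$ and $k$ can be recovered together, with no parametric form for any of them, and at what rates.

Kernel methods for jump-diffusions, as in Bandi and Nguyen (2003) and Ueltzhöfer (2013), need a time step tending to zero. For a fixed step and no jumps, Hansen et al. (1998) identified $a$ and $b$ from eigenfunctions. Gobet et al. (2004) found the minimax rates for diffusions reflected in a compact interval, and their Section 3.3.3 describes the obstacles on unbounded state spaces. Nickl and Söhl (2017) and Nickl (2024) gave Bayesian and multivariate results. These works rest on reversibility. Upward jumps destroy it, and the transition operator then determines the eigenvalues of the generator only modulo $2\pi i$. This is the *aliasing problem*; see Hansen and Scheinkman (1995).

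Jump measures have been estimated at a fixed step when the characteristic function has a known structure. Jongbloed et al. (2005) treated Ornstein-Uhlenbeck processes, Neumann and Reiß (2009) Lévy processes, and Belomestny (2011) affine processes. In the last two papers a Gaussian component leads to logarithmic rates. We know of no earlier convergence rate at a fixed step with $a$, $b$ and $k$ all nonparametric.

Fix $\nu_*,\gamma>0$, $R\ge1$ and integers $r,s\ge\nu_*+11$. Let $\Theta$ be the set of triples $\vartheta=(a,b,k)$ of functions on $\mathbb R_+$ satisfying the following conditions.

**(A1)** $a(0)=0$, $a(x)\ge x/R$, $b(0)\ge1/R$, and the *Feller index* $\nu:=b(0)/a'(0)$ is at most $\nu_*$.

**(A2)** The weak derivatives $a',\dots,a^{(r)}$, $b',\dots,b^{(r-1)}$ and $k',\dots,k^{(s)}$ are bounded by $R$.

**(A3)** $b/a\ge-\gamma$ on $(0,\infty)$, $b/a\le-1/R$ on $[R,\infty)$, and $0\le k(z)\le Re^{-(\gamma+1/R)z}$.

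The set $\Theta$ is compact under locally uniform convergence. For large $R$ it contains (1.2), provided $\nu\le\nu_*$ and $k$ satisfies (A2) and (A3). Equation (1.1) has a unique strong solution by Fu and Li (2010). We take its stationary version and observe $X_j=X(j)$ for $0\le j\le n$. A step $\Delta\ne1$ replaces $\vartheta$ by $\Delta\vartheta$, which only changes $R$.

Fix a smooth truncation function $\chi$, supported in $[-1,1]$, with $\chi(z)=z$ near $0$. As usual for semimartingales, we work with the modified characteristics

$$a_\chi=a+\frac12\int_0^\infty\chi^2k\,dz,\qquad b_\chi=b+\int_0^\infty\chi k\,dz.$$

Put $\eta=1/(8R)$ and

$$\Phi_n(\xi_1,\xi_2)=\frac1n\sum_{j=1}^ne^{(\eta+i\xi_1)X_{j-1}+(\eta+i\xi_2)X_j},\qquad\Phi_\vartheta=\mathbf E_\vartheta\Phi_n.$$

For $U_1,U_2\ge1$ let

$$w(\xi)=\frac1{1+\xi^2}+\frac{U_1}{U_1^2+\xi^2}+\frac{U_2}{U_2^2+\xi^2},\qquad\|\Phi\|_w^2=\iint|\Phi|^2w(\xi_1)w(\xi_2)\,d\xi_1d\xi_2.$$

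Our estimator is

$$\hat\vartheta_n=(\hat a,\hat b,\hat k)\in\arg\min_{\vartheta\in\Theta}\|\Phi_n-\Phi_\vartheta\|_w.\tag{1.3}$$

With $\mathcal F$ the Fourier transform and $\langle\xi\rangle=(1+\xi^2)^{1/2}$, define

$$|f|_\sigma^2=\int|\mathcal Ff(\xi)|^2\langle\xi\rangle^{-2\sigma}w(\xi)\,d\xi,\qquad\sigma\ge0.$$

**Theorem 1.1.** *The law of $(X_0,X_1)$ determines $\vartheta\in\Theta$. The minimum in (1.3) is attained, and $\hat\vartheta_n$ can be chosen measurable.*

**Theorem 1.2.** *For each $\zeta\in C_c^\infty(0,\infty)$ there is a constant $C$ such that, for all $\vartheta,\tilde\vartheta\in\Theta$ and all $U_1,U_2\ge1$,*

$$|\zeta(\tilde a_\chi-a_\chi)|_1+|\zeta(\tilde b_\chi-b_\chi)|_2+|\zeta(\tilde k-k)|_{\nu+2}\le C\|\Phi_{\tilde\vartheta}-\Phi_\vartheta\|_w.\tag{1.4}$$

*For $\tilde\vartheta=\hat\vartheta_n$, the second moment of the left side under $\vartheta$ is at most $C/n$.*

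**Theorem 1.3.** *Take $U_1=n^{1/(2r+3)}$ and $U_2=n^{1/(2s+2\nu_*+5)}$. For each compact interval $I\subset(0,\infty)$ there is a constant $C$ such that, for all $\vartheta\in\Theta$ and $n\ge1$,*

$$\begin{aligned}
\big(\mathbf E_\vartheta\|\hat a_\chi-a_\chi\|_{L^2(I)}^2\big)^{1/2}&\le Cn^{-r/(2r+3)},\\
\big(\mathbf E_\vartheta\|\hat b_\chi-b_\chi\|_{L^2(I)}^2\big)^{1/2}&\le Cn^{-(r-1)/(2r+3)},\\
\big(\mathbf E_\vartheta\|\hat k-k\|_{L^2(I)}^2\big)^{1/2}&\le Cn^{-s/(2s+2\nu_*+5)}.
\end{aligned}\tag{1.5}$$

*The constants $a_\chi-a$ and $b_\chi-b$ are estimated with root mean square error at most $Cn^{-(s-2)/(2s+2\nu_*+6)}$. Moreover, $\sup_\Theta\mathbf E_\vartheta\int_0^\infty|\hat k-k|\,dz\to0$.*

**Theorem 1.4.** *Suppose $I$ has positive length and $R$ is large enough, depending on $r,s,\nu_*,\gamma$ and $I$. Then each of the three rates in (1.5) is a lower bound, up to a positive constant, for the corresponding minimax risk over $\Theta$, even under $L^1(I)$ loss. The lower bound for $k$ already holds when $a$ and $b$ are known and of the form (1.2) with $\nu=\nu_*$.*

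So ignorance of $a$ and $b$ costs nothing in the rate for $k$. The rates for $a_\chi$ and $b_\chi$ are those that Gobet et al. (2004) obtained without jumps. Neither a small step nor a non-aliasing condition is assumed.

**Remark 1.5.** Theorem 1.3 of Xu (2013) states the rate $n^{-1/2}$ for $k$ in $L^1((1\wedge z)dz)$. Its proof applies the bounded inverse theorem to a bijection between compact convex sets, where that theorem is not available. By Section 4, no estimator satisfies such a bound uniformly in $k$. Theorem 1.2 gives norms in which the rate $n^{-1/2}$ does hold.

**Remark 1.6.** We do not claim that the threshold $\nu_*+11$, or the rate for the two constants, is optimal. The constant in (1.4) comes from a compactness argument and is not explicit.

The proofs use two consequences of the absence of downward jumps. First, the left eigenfunctions behave like $x^{\nu-1}$ at the origin, and eliminating $a$ and $b$ between several of them leaves an Abel equation for the jumps. Second, they belong to a single entire family of order at most $1/2$, and the eigenvalues are too numerous for aliasing to be compatible with this. We take the use of eigenfunctions from Hansen et al. (1998) and Gobet et al. (2004), and the form of the estimator from Neumann and Reiß (2009) and Xu (2013). Equation (2.5) below is a variant of the level-crossing identity of storage theory; see Harrison and Resnick (1976). Counting zeros of entire functions is a classical device of inverse spectral theory; see Hochstadt and Lieberman (1978).

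Section 2 contains the proof of Theorem 1.1. Theorems 1.2 and 1.3 are proved in Section 3, and Theorem 1.4 in Section 4.

**Notation:** We write $\bar k(z)=\int_z^\infty k$ and $\ell=\lceil\nu_*\rceil+9$. The number $A>1$ is arbitrary but fixed. In convolutions, functions on $\mathbb R_+$ are extended by zero. A tilde or a circle marks objects belonging to $\tilde\vartheta$ or $\vartheta^\circ$. The spaces $H^t$ are the usual Sobolev spaces, and HS means Hilbert-Schmidt. Constants $C$ never depend on $\vartheta$, $\tilde\vartheta$, $U_1$, $U_2$ or $n$.

## 2 Existence, identifiability and measurability

Let $m$ be the probability density on $(0,\infty)$ for which $\rho=am$ satisfies $\rho'=bm$. Then

$$m(x)=x^{\nu-1}m_0(x),\qquad\rho(x)=x^\nu\rho_0(x),\qquad R^{-2}\le\nu\le\nu_*.$$

The functions $m_0,\rho_0$ are positive on $\mathbb R_+$. They and $\bar k$ depend continuously on $\vartheta$ in $C^\ell[0,A]$. With $F(x)=\int_0^xm$, our conditions give

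$$e^{-\gamma z}\le\frac{\rho(x+z)}{\rho(x)}\le Ce^{-z/R}\quad(x\ge1,\ z\ge0),\qquad F(x)\wedge(1-F(x))\le\frac{C\rho(x)}{1+x}\quad(x>0).\tag{2.1}$$

Let $\mathcal H$ be the complex space $L^2(m)$, with norm $\|\cdot\|$. Transposes refer to the bilinear form $\int fgm$. By one-dimensional diffusion theory (Itô and McKean, 1965), the process without jumps has a positive transition density and a self-adjoint generator $L_0g=ag''+bg'$ on $\mathcal H$. Its domain contains $C_c^2(\mathbb R_+)$, and every $g$ in the domain satisfies

$$\rho(x)g'(x)=\int_0^xmL_0g=-\int_x^\infty mL_0g.\tag{2.2}$$

Let $Kg(x)=\int g(x+z)k(z)dz$, so that $K^\top u=m^{-1}\,k*(mu)$. By (A3) and (2.1), both $K1$ and $K^\top1$ are at most $C$. Schur's test shows that $J=K-\bar k(0)$ has norm at most a constant $M$. Conditioning on the jump times identifies the transition semigroup as $P_t=e^{tL}$ with $L=L_0+J$. This semigroup is analytic. The spectrum $\Sigma$ of $L$ is invariant under conjugation, and

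$$\|(z-L)^{-1}\|\le\frac1{\operatorname{dist}(z,\mathbb R_-)-M}\qquad\text{if }\operatorname{dist}(z,\mathbb R_-)>M.\tag{2.3}$$

**Lemma 2.1.** *Identify $\mathcal H$ with $L^2(dx)$ by $g\mapsto g\sqrt m$. The resolvent of $L$ is HS, and it is norm continuous on the open set $\{(z,\vartheta):z\notin\Sigma\}$. There is a stationary density $\mu$. The operators $P_1$ and $\Pi g=\int g\mu$ are norm continuous in $\vartheta$, and $\|P_j-\Pi\|\le Cq^j$ for some $q<1$ independent of $\vartheta$.*

*Proof.* By (2.2), the inverse of $-L_0$ on functions of mean zero, extended by zero on constants, is $SS^*$. Here $S$ has kernel

$$S(x,y)=\sqrt{m(x)/\rho(y)}\,\big(1_{y<x}-1+F(y)\big).$$

We have $\int S(x,y)^2dx=F(y)(1-F(y))/\rho(y)\le C/(1+y)$. So for $T\ge2$ the operator $S1_{[0,T]}$ has squared HS norm at most $C\log T$. It is HS continuous in $\vartheta$, since its kernel and its HS norm are continuous.

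For $y>T$, the term with the indicator is at most $CT^{-1/2}e^{-|x-y|/(2R)}$. The remaining term has rank one and norm at most $CT^{-1/2}$. Hence $\|S1_{(T,\infty)}\|\le CT^{-1/2}$. It follows that $S$ is norm continuous and that its $j$th singular value is $O((\log j/j)^{1/2})$. Thus the resolvent of $L_0$ is HS and norm continuous.

Testing on bounded functions with compact support in $(0,\infty)$ shows that $J$ is strongly continuous in $\vartheta$. Therefore $J(z-L_0)^{-1}$ is norm continuous. The claims on the resolvent of $L$ follow by a Neumann series and the resolvent identity. Continuity of $P_1$ follows from Cauchy's formula and (2.3).

The operator $P_1$ is compact, has a positive kernel, and fixes $1$. By Jentzsch's theorem (Schaefer, 1974, Section V.6), the eigenvalue $1$ is algebraically simple with a positive left eigenvector, and all other eigenvalues have smaller modulus. So $\Pi$ is continuous in $\vartheta$, and $P_1-\Pi$ has spectral radius below one. Compactness of $\Theta$ gives the uniform bound. $\Box$

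The spaces $\mathcal H$ of different parameters need not be comparable. The next lemma lets us pass between them. Put $\|g\|_{(\varepsilon)}=\sup_{x>0}e^{-\varepsilon x}(|g(x)|+|g'(x)|)$.

**Lemma 2.2.** *Let $Q_t$ be $P_t$ or $P_t^\top$. For each $\varepsilon>0$ there is an integer $T$, independent of $\vartheta$, such that*

$$\|Q_Tg\|_{(\varepsilon)}\le C\|g\|,\qquad\|Q_jg\|_{(\varepsilon)}\le C_j\|g\|_\infty\quad(j\ge1).$$

*Proof.* Assume $\varepsilon\le1/(2R)$. In the transposed case, read $J^\top$ for $J$. Let $W(x)=-\int_0^x\psi b/a$, where $\psi$ increases smoothly from $0$ on $[0,R]$ to $1$ on $[R+1,\infty)$. Then $0\le W'\le\gamma$, the function $aW''$ is bounded, and $e^W\asymp1/\rho$ on $[1,\infty)$. For $x\ge R+1$ we have $bW'=-aW'^2\le-W/(\gamma R^3)$. With $c_0=1/(2\gamma R^3)$ and $0<\alpha\le1/2$, this gives

$$L_0e^{\alpha W}\le(C-c_0\alpha W)e^{\alpha W},\qquad Ke^{\alpha W}+K^\top e^{\alpha W}\le Ce^{\alpha W}.$$

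Set $V_t=\exp(e^{-c_0t}W/2)$. Itô's formula gives $e^{tL_0}V_{t'}\le e^{Ct}V_{t+t'}$. Summing the perturbation series in $K$ or $K^\top$, we obtain $Q_tV_0\le e^{Ct}V_t$. In the same way, $Q_t1\le e^{Ct}$.

Next let $\|g\|\le1$ and $g_j=\partial_t^jQ_tg$, with $t$ in a compact subset of $(0,\infty)$. Analyticity gives $\|g_j\|\le C_j$, and $L_0g_j=g_{j+1}-Jg_j$. By (2.1), (2.2) and the Cauchy-Schwarz inequality, $|g_j'|\le C_j\rho^{-1/2}$. So $|g_j|\le C_jV_0$ on $[1,\infty)$ and $|g_j|\le C_jx^{-\nu/2}$ on $(0,1]$.

Suppose that $|g_j|\le C_jx^{-p}$ on $(0,1]$ for all $j$, where $0\le p\le\nu/2$. The same bound then holds for $Jg_j$, hence for $L_0g_j$, and by (2.2) for $g_j'$. Integration improves $p$ to $(p-1/2)_+$. After finitely many steps,

$$|\partial_t^jQ_tg|\le C_jV_0\|g\|\le C_je^{\gamma x/2}\|g\|.\tag{2.4}$$

Choose $T$ large. Combining (2.4) with $Q_tV_0\le e^{Ct}V_t$ gives $|Q_tg|\le Ce^{\varepsilon x/2}$ for $|t-T|\le1/2$. On an interval of length one we have the interpolation inequality

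$$\|f'\|_\infty\le C_j\big(\|f\|_\infty+\|f\|_\infty^{1-1/j}\|f^{(j)}\|_\infty^{1/j}\big).$$

Apply it to $t\mapsto Q_tg(x)$ with $j$ large. It gives $|\partial_tQ_tg|\le Ce^{\varepsilon x}$, and so $|L_0Q_Tg|\le Ce^{\varepsilon x}$. Now (2.1) and (2.2) bound $(Q_Tg)'$. The second claim follows in the same way from $|Q_tg|\le e^{Ct}\|g\|_\infty$. $\Box$

Since $mL^\top u=(\rho u'-\bar k*(mu))'$, the equation $L^\top u=\lambda u$ integrates to

$$\rho(x)u'(x)=\int_0^x\big(\bar k(x-y)+\lambda\big)m(y)u(y)\,dy.\tag{2.5}$$

**Lemma 2.3.** *For each $\lambda\in\mathbb C$, equation (2.5) has a unique continuous solution $u_\lambda$ with $u_\lambda(0)=1$. Put $v_\lambda=mu_\lambda$.*

*(a) As an element of $C^\ell[0,A]$, the function $u_\lambda$ is entire in $\lambda$ and continuous in $(\lambda,\vartheta)$, with norm at most $Ce^{C\sqrt{|\lambda|}}$.*

*(b) We have $\int v_\lambda(L-\lambda)g=0$ for $g\in C_c^\infty(\mathbb R)$. The functions $v_\lambda$ with distinct $\lambda$ are linearly independent on $(0,A)$.*

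*(c) If $u$ and $f=(L^\top-\lambda)u$ are continuous on $[0,A]$, then $\sup_{[0,A]}|u-u(0)u_\lambda|\le C\sup_{[0,A]}|f|$.*

*(d) For $\lambda\in\Sigma$, the kernel of $L^\top-\lambda$ is spanned by $u_\lambda$. For every $\varepsilon>0$ we have $\|v_\lambda/\mu\|_{(\varepsilon)}\le C$ and $m/C\le\mu\le Ce^{\varepsilon x}m$.*

*The constants in (c) and (d) are uniform for $\lambda$ in bounded sets.*

*Proof.* Write (2.5) as

$$u'(x)=\frac1{\rho_0(x)}\int_0^1\big(\bar k(x-xt)+\lambda\big)(m_0u)(xt)\,t^{\nu-1}dt.\tag{2.6}$$

The $j$th term of the Picard series is bounded by $(C(1+|\lambda|)x)^j/(j!\,\nu(\nu+1)\cdots(\nu+j-1))$. This gives existence, uniqueness and (a) in the supremum norm. Differentiating (2.6) gives (a) in $C^\ell$. In (c), equation (2.6) acquires the term $\rho^{-1}\int_0^xmf$, which is at most $C\sup|f|$, and the same iteration applies.

The identity in (b) follows from (2.5) by integration by parts. If $g$ is supported in $(0,A)$, then $Lg$ vanishes on $[A,\infty)$. So a relation $\sum c_iv_{\lambda_i}=0$ on $(0,A)$ implies $\sum c_i\lambda_iv_{\lambda_i}=0$ there. Repeating this proves independence.

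By Lemma 2.2, eigenfunctions of $L^\top$ are continuous on $\mathbb R_+$, so (c) shows that they are multiples of $u_\lambda$. The same lemma gives $\|u_\lambda\|_{(\varepsilon)}\le C\|u_\lambda\|$. For small $\varepsilon$, this implies that half of $\|u_\lambda\|^2$ comes from a fixed compact interval. Hence $\|u_\lambda\|\le C$ by (a). Finally, $u_0\ge1$ by the Picard series, and $\mu=mu_0/\int mu_0$. This proves (d). $\Box$

Part (d) gives $\mathbf E_\vartheta e^{4\eta X_0}\le C$. Together with Lemma 2.1, this shows that $\Phi_\vartheta(\xi_1,\xi_2)$ is uniformly bounded and continuous in $\vartheta$.

Let $\mathcal E$ be the ring of entire functions admitting a bound $Ce^{C\sqrt{|\lambda|}}$. Call a subset of $\mathbb C$ *thin* if it has $O(1+\sqrt t)$ points in $\{|\lambda|\le t\}$. By Jensen's formula, a nonzero member of $\mathcal E$ has a thin zero set.

**Lemma 2.4.** *The set $\Sigma$, counted without multiplicity, is not thin.*

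*Proof.* We show that for all large $t$ the strip $|\operatorname{Re}z+t|\le t^{2/5}+1$ meets $\Sigma$. In view of (2.3), this yields at least $t^{3/5}/C$ points of modulus at most $t$. Suppose the strip misses $\Sigma$.

On $\{x\ge1\}$, the unitary Liouville transformation with $y=\int_0^xa^{-1/2}\asymp\sqrt x$ turns $L_0$ into $\partial_y^2-V$. Here $V=B_0^2/4+\sqrt aB_0'/2$ and $B_0=(b-a'/2)/\sqrt a$, so $|V|\le Cy^2$. The test function $e^{i\sqrt ty}\psi(y/t^{1/6})$, with $0\ne\psi\in C_c^\infty(1,2)$, therefore gives

$$\|(t+L)^{-1}\|\ge t^{-1/3}/C.\tag{2.7}$$

We use Carleman's inequality (Dunford and Schwartz, 1963, Section XI.6). If $G$ is HS with eigenvalues $\tau_j\ne1$, then $\sum|\tau_j|^2\le\|G\|_{HS}^2$ and

$$\|(1-G)^{-1}\|\prod_j|(1-\tau_j)e^{\tau_j}|\le\exp\{(1+\|G\|_{HS}^2)/2\}.$$

Let $z$ lie in the rectangle $|\operatorname{Re}z+t|\le t^{2/5}$, $|\operatorname{Im}z|\le t^{3/8}$. Take $G=(z_0-z)(z_0-L)^{-1}$ with $z_0=M+1$. Then $\|G\|_{HS}\le Ct$ and $|1-\tau_j|\ge1/(Ct)$. Hence $\log|(1-\tau_j)e^{\tau_j}|\ge-C|\tau_j|^2\log t$, and $\|(z-L)^{-1}\|\le e^{Ct^3}$.

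Apply the maximum principle on the rectangle to

$$\exp\{-\cosh((z+t)/t^{3/8})\}\,(z-L)^{-1}.$$

On the horizontal sides its norm is at most $2t^{-3/8}$, by (2.3). On the vertical sides it is at most $\exp(Ct^3-\frac12\cosh t^{1/40})$. So $\|(t+L)^{-1}\|\le Ct^{-3/8}$, which contradicts (2.7). $\Box$

The next lemma removes aliasing. Write $S_1\Subset S_2$ if $S_1\setminus S_2$ is thin.

**Lemma 2.5.** *Let $\vartheta,\tilde\vartheta\in\Theta$.*

*(a) If $\Sigma+2\pi ij\Subset\tilde\Sigma$ and $\tilde\Sigma+2\pi ij'\Subset\Sigma$ for integers $j,j'$, then $j=j'=0$.*

*(b) Let $F_\lambda$, $\lambda\in\mathbb C$, be distributions on $(0,A)$ such that $\lambda\mapsto F_\lambda(g)$ lies in $\mathcal E$ for each test function $g$. Suppose that for $\lambda\in\Sigma$,*

$$F_\lambda=\sum_jc_j(\lambda)\tilde v_{\lambda+2\pi ij},\qquad c_j(\lambda)=0\text{ unless }\lambda+2\pi ij\in\tilde\Sigma.$$

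*Then for each $j$, either $c_j$ vanishes outside a thin subset of $\Sigma$, or $\Sigma+2\pi ij\Subset\tilde\Sigma$.*

*Proof.* (a) By conjugation we may assume $j,j'\ge0$. Iteration gives $\Sigma+2\pi il(j+j')\Subset\Sigma$ for every $l\ge1$. If $j+j'>0$, these two sets are disjoint for large $l$, by (2.3). Then $\Sigma$ would be thin.

(b) Only $|j|\le M$ can occur. By Lemma 2.3(b), there are test functions $g_l$ such that

$$\Delta(\lambda)=\det\Big(\int\tilde v_{\lambda+2\pi ij}\,g_l\Big)_{|j|,|l|\le M}$$

is nonzero at $\lambda=0$. We have $\Delta\in\mathcal E$, and Cramer's rule gives $\Delta_j\in\mathcal E$ with $\Delta c_j=\Delta_j$ on $\Sigma$. If $\Delta_j\equiv0$, the first alternative holds. Otherwise $c_j\ne0$ outside a thin set, and the second holds. $\Box$

For a function $u$ put $u[x,y]=\int_0^1(1-t)u''(y+t(x-y))dt$, so that

$$u(x)=u(y)+(x-y)u'(y)+(x-y)^2u[x,y].\tag{2.8}$$

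**Lemma 2.6.** *For each $\vartheta$ there are $\lambda_1,\dots,\lambda_p\in\Sigma$ such that, with $\mathbf u=(u_{\lambda_1},\dots,u_{\lambda_p})^\top$, the vectors $\mathbf u(y)$, $\mathbf u'(y)$ and $\mathbf u[0,y]$ are linearly independent for every $y\in[0,A]$.*

*Proof.* By compactness it suffices to treat one $y$. A linear relation among $u_\lambda(y)$, $u_\lambda'(y)$ and $u_\lambda[0,y]$ that holds for all $\lambda\in\Sigma$ holds for all $\lambda\in\mathbb C$, by Lemma 2.4. We show that there is no such relation.

For $y=0$, (2.6) shows that these functions are polynomials in $\lambda$ of degrees exactly $0$, $1$ and $2$.

For $y>0$, by (2.8) we must prove independence of $1$, $u_\lambda(y)$ and $u_\lambda'(y)$. Let $\lambda\to+\infty$. Then $u_\lambda\ge1$ is increasing, and

$$\lambda\int_0^xmu_\lambda\le\rho(x)u_\lambda'(x)\le2\lambda\int_0^xmu_\lambda.$$

So $u_\lambda(y)\to\infty$, and $u_\lambda'\le Cu_\lambda'(y)$ on $[y-\lambda^{-1/2},y]$. Consequently

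$$Cu_\lambda'(y)\ge\sqrt\lambda\,u_\lambda(y-\lambda^{-1/2})\ge\sqrt\lambda\,u_\lambda(y)-Cu_\lambda'(y).$$

Thus $u_\lambda'(y)/u_\lambda(y)\to\infty$ as well. $\Box$

We record some properties of the norms $|\cdot|_\sigma$. Up to a factor $2\pi$, the dual norm is $|g|_\sigma^*=(\int|\mathcal Fg|^2\langle\xi\rangle^{2\sigma}/w)^{1/2}$. Since $\int w=3\pi$ and $w\ge\langle\xi\rangle^{-2}$,

$$|f|_\sigma\le C\|f\|_{L^1},\qquad\|g\|_\infty\le C|g|_0^*,\qquad\|f\|_{H^{-\sigma-1}}\le C|f|_\sigma,\qquad|g|_\sigma^*\le C\|g\|_{H^{\sigma+1}}.\tag{2.9}$$

Also $w(\xi+l)\le2\langle l\rangle^2w(\xi)$. So multiplication by $e^{ily}$ has norm at most $C\langle l\rangle^{\sigma+1}$ for $|\cdot|_\sigma$ and $|\cdot|_\sigma^*$. By Fourier inversion, multiplication by a function in $C_c^j$ is bounded for both norms when $j\ge\sigma+2$, uniformly in $w$.

Given $\vartheta$ and $\tilde\vartheta$, write

$$D=\tilde L-L,\qquad\alpha=\tilde a_\chi-a_\chi,\qquad\beta=\tilde b_\chi-b_\chi,\qquad\kappa(z)=\int_z^\infty(\tilde k-k),\qquad\phi(z)=z^2\kappa(z)1_{z>0},$$

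$$\delta(\lambda)=\sup\Big\{\Big|\int v_\lambda Dg\Big|:\ g\in C_c^\infty(-3,A),\ |g|_2^*\le1\Big\}.$$

**Lemma 2.7.** *Let $\lambda_1^\circ,\dots,\lambda_p^\circ$ be given by Lemma 2.6 for $\vartheta^\circ$. The following holds for $(\vartheta,\lambda_1,\dots,\lambda_p)$ in a neighbourhood of $(\vartheta^\circ,\lambda_1^\circ,\dots,\lambda_p^\circ)$ and all $\tilde\vartheta\in\Theta$, with $\delta=\sum_i\delta(\lambda_i)$. For fixed $\zeta_0\in C_c^\infty(-\infty,A)$ and $\zeta\in C_c^\infty(0,A)$,*

$$|\zeta_0\phi|_{\nu+1}+|\zeta\alpha|_1+|\zeta\beta|_2+|\zeta(\tilde k-k)|_{\nu+2}\le C\delta.\tag{2.10}$$

*For smooth $g$ supported in a fixed compact subset of $(0,A)$, and all $\lambda\in\mathbb C$,*

$$\Big|\int v_\lambda Dg\Big|\le Ce^{C\sqrt{|\lambda|}}\|g\|_{C^4}\,\delta.\tag{2.11}$$

*Proof. Step 1: elimination of $a$ and $b$.* The function

$$\Psi_\lambda=((\tilde a-a)v_\lambda)'-(\tilde b-b)v_\lambda-\kappa*v_\lambda$$

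is locally integrable, vanishes on $\mathbb R_-$, and satisfies $\int v_\lambda Dg=-\int\Psi_\lambda g'$. Fix $\zeta_1\in C_c^\infty(-1,A)$, and $\psi\in C_c^\infty(-2,-1)$ with integral one. For a test function $f$, define $g\in C_c^\infty(-3,A)$ by $g'=\zeta_1f-\psi\int\zeta_1f$. Then $|g|_2^*\le C|f|_1^*$. By duality,

$$|\zeta_1\Psi_{\lambda_i}|_1\le C\delta.\tag{2.12}$$

Let $e_1(y),e_2(y),e_3(y)$ be the rows of the Moore-Penrose inverse of the matrix with columns $\mathbf u(y)$, $\mathbf u'(y)$ and $m_0(0)\mathbf u[0,y]$. On a small enough neighbourhood they are bounded in $C^{\ell-2}[0,A]$. Put $\boldsymbol\Psi=(\Psi_{\lambda_i})_i$. The row $e_3$ annihilates the first two terms of $\boldsymbol\Psi$. By (2.8),

$$-e_3(y)\boldsymbol\Psi(y)=\int_0^yx^{\nu-1}m_0(x)\,e_3(y)\mathbf u[x,y]\,\phi(y-x)\,dx.$$

Here $m_0(x)e_3(y)\mathbf u[x,y]=1+x\Xi(x,y)$, with $\Xi$ bounded in $C^{\ell-3}([0,A]^2)$. Extend $\Xi$ to $\mathbb R^2$ with fixed compact support and the same regularity, and define

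$$\mathcal V\phi(y)=\int_0^\infty x^{\nu-1}\big(1+x\Xi(x,y)\big)\phi(y-x)\,dx.$$

Then $|\zeta_1\mathcal V\phi|_1\le C\delta$.

*Step 2: inversion of $\mathcal V$.* Write $\Xi(x,y)=\int e^{ily}h_l(x)dl$. The derivatives of $h_l$ up to order $\lceil\nu_*\rceil+2$ are $O(\langle l\rangle^{-4})$. For $\operatorname{Re}z\ge1$,

$$\Big|\int_0^\infty e^{-zx}x^\nu h_l(x)\,dx\Big|\le C|z|^{-\nu-1}\langle l\rangle^{-4}.\tag{2.13}$$

To see this, split the integral smoothly at $x=1/|z|$ and integrate the outer part by parts $\lceil\nu_*\rceil+2$ times.

Let $\mathcal I$ be convolution with $x_+^{\nu-1}$, which has Laplace multiplier $\Gamma(\nu)z^{-\nu}$. Then $\mathcal V=(1+\mathcal W)\mathcal I$ with $\mathcal W=\int e^{ily}\mathcal W_l\,dl$. By (2.13), each $\mathcal W_l$ has a holomorphic Laplace multiplier bounded by $C|z|^{-1}\langle l\rangle^{-4}$ on $\operatorname{Re}z\ge1$. So $\mathcal W$ has norm at most $C/\tau$ for the norm $|e^{-\tau y}f|_1$. Fix $\tau\ge1$ making this at most $1/2$, and put

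$$\phi_1=\mathcal I^{-1}(1+\mathcal W)^{-1}(\zeta_1\mathcal V\phi).$$

Then $|e^{-\tau y}\phi_1|_{\nu+1}\le C\delta$.

By the Paley-Wiener theorem, $\mathcal I^{-1}$ and $\mathcal W$ preserve the property of vanishing on a half-line $(-\infty,A')$. So does $(1+\mathcal W)^{-1}$, by its Neumann series. If $\zeta_1=1$ on $[0,A']$, it follows that $\phi_1=\phi$ on $(-\infty,A')$. This bounds the first term of (2.10). The last term follows from $\tilde k-k=-(\phi/z^2)'$.

*Step 3: recovery of $\alpha$ and $\beta$.* On $(0,A)$ we have $\Psi_\lambda=(\alpha v_\lambda)'-\beta v_\lambda-Z_\lambda$, where

$$Z_\lambda(y)=\int_0^\infty\phi(z)\,\frac{v_\lambda(y-z)-\chi'(z)v_\lambda(y)+\chi(z)\chi'(z)v_\lambda'(y)}{z^2}\,dz.$$

We claim that

$$|\zeta Z_\lambda|_1\le C\|u_\lambda\|_{C^\ell[0,A]}\,\delta.\tag{2.14}$$

Let $\operatorname{supp}\zeta\subset[3\varepsilon,A']$ with $1<A'<A$. Take $\psi\in C_c^\infty(-\varepsilon,\varepsilon)$ equal to one near $0$, and split $v_\lambda(y-z)$ according to $v_\lambda=\psi v_\lambda+(1-\psi)v_\lambda$.

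On $\operatorname{supp}\zeta$, the first part contributes $(\psi v_\lambda)*(\zeta_2\phi/z^2)$, where $\zeta_2\in C_c^\infty(0,A)$ equals one on $[2\varepsilon,A']$. As in (2.13), $|\mathcal F(\psi v_\lambda)|\le C\langle\xi\rangle^{-\nu}\|u_\lambda\|_{C^\ell}$. So Step 2 bounds this contribution as required.

The rest of the numerator vanishes to second order at $z=0$, and it vanishes for $z\ge A'$. After division by $z^2$, its $C^{\ell-2}$ norm in $z$ is at most $C\|u_\lambda\|_{C^\ell}$. Step 2 and (2.9) give $\|\zeta_0\phi\|_{H^{-\nu-2}}\le C\delta$, and $\ell-2\ge\nu+2$. This bounds the second contribution uniformly in $y$, and (2.14) follows.

Now

$$\alpha m\,\mathbf u'+\big((\alpha m)'-\beta m\big)\mathbf u=(\Psi_{\lambda_i}+Z_{\lambda_i})_i.$$

Apply $e_2$ and $e_1$, and use (2.12) and (2.14). For every $\zeta$ this gives $|\zeta\alpha m|_1+|\zeta((\alpha m)'-\beta m)|_1\le C\delta$, which completes (2.10). Finally,

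$$\int v_\lambda Dg=\int v_\lambda(\alpha g''+\beta g')+\int Z_\lambda g'.$$

So (2.11) follows from (2.9), (2.10), (2.14) and Lemma 2.3(a). $\Box$

*Proof of Theorem 1.1.* The criterion in (1.3) is continuous on the compact metric space $\Theta$ and measurable in the data. A measurable minimizer therefore exists (Aliprantis and Border, 2006, Theorem 18.19).

Suppose $\vartheta$ and $\tilde\vartheta$ give the same law of $(X_0,X_1)$. Then $\mu=\tilde\mu$, and the transition kernels agree almost everywhere. Let $\lambda\in\Sigma$. By Lemma 2.3(d), the function $v_\lambda/\tilde m=(v_\lambda/\mu)(\tilde\mu/\tilde m)$ lies in $\tilde{\mathcal H}$. It is an eigenfunction of $\tilde P_1^\top$ with eigenvalue $e^\lambda$. This eigenspace is spanned by the kernels of $\tilde L^\top-\lambda-2\pi ij$, $j\in\mathbb Z$ (Engel and Nagel, 2000, Corollary IV.3.8). So Lemma 2.5(b) applies to $F_\lambda=v_\lambda$.

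Since $v_\lambda\ne0$ and $\Sigma$ is not thin, the second alternative of that lemma holds for some $j$. By symmetry, $\tilde\Sigma+2\pi ij'\Subset\Sigma$ for some $j'$. Lemma 2.5(a) now excludes the second alternative for every $j\ne0$.

Hence $v_\lambda$ is a multiple of $\tilde v_\lambda$ on $(0,A)$ for all $\lambda\in\Sigma$ outside a thin set. For those $\lambda$, Lemma 2.3(b) gives $\int v_\lambda Dg=0$ for all $g\in C_c^\infty(-3,A)$. As a function of $\lambda$ this integral lies in $\mathcal E$, so it vanishes identically. Lemma 2.7 with $\delta=0$ shows that $(a_\chi,b_\chi,k)=(\tilde a_\chi,\tilde b_\chi,\tilde k)$ on $(0,A)$. Since $A$ is arbitrary, $\vartheta=\tilde\vartheta$. $\Box$

## 3 Consistency and asymptotic risk bound

Write $d=\|\Phi_{\tilde\vartheta}-\Phi_\vartheta\|_w$. We first show that $d$ controls $\delta(\lambda)$ up to finitely many aliasing terms.

**Lemma 3.1.** *Let $\lambda^\circ\in\Sigma^\circ$ and $\mathcal N=\{j\in\mathbb Z:\lambda^\circ+2\pi ij\in\Sigma^\circ\}$. If $\vartheta,\tilde\vartheta$ are close enough to $\vartheta^\circ$ and $\lambda\in\Sigma$ is close enough to $\lambda^\circ$, there are numbers $c_j$ such that*

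$$\Big|\int v_\lambda Dg-\sum_{j\in\mathcal N\setminus\{0\}}c_j\int\tilde v_{\lambda+2\pi ij}\,g\Big|\le Cd\,|g|_2^*,\qquad g\in C_c^\infty(-3,A).$$

*The constant may depend on $\vartheta^\circ$ and $\lambda^\circ$.*

*Proof.* In this proof $\|\cdot\|$ is the norm of $\tilde{\mathcal H}$, $\varepsilon=\eta/4$ and $z_j=\lambda+2\pi ij$.

Take closed discs $\mathbb D_j$ centred at $\lambda^\circ+2\pi ij$, $j\in\mathbb Z$, with a common radius below one, that meet $\Sigma^\circ$ at most in their centres. Let $E_j$ be the Riesz projection of $\tilde L$ for $\mathbb D_j$, and let $E=\sum_jE_j$. By Lemma 2.1, for $\tilde\vartheta$ near $\vartheta^\circ$ we have $E_j=0$ if $j\notin\mathcal N$. Also the resolvents of $\tilde L$ on $\partial\mathbb D_j$ and of $\tilde P_1$ on $\exp(\partial\mathbb D_0)$ are uniformly bounded.

On $\ker E$ the operator $\tilde P_1$ has no spectrum in $\exp(\mathbb D_0)$, by the spectral mapping theorem. The maximum principle then gives $\|(\tilde P_1-e^\lambda)^{-1}(1-E)\|\le C$. On the range of $E$, the operator $\tilde P_T$ has a uniformly bounded inverse. Lemma 2.2 therefore gives

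$$\|f\|_{(\varepsilon)}\le C\|f\|\qquad\text{on the ranges of }E\text{ and }E^\top.\tag{3.1}$$

For a function $h$ on $\mathbb R_+$, let $[h]$ be the infimum of $|\cdot|_0^*$ over all extensions of $e^{-\eta x}h(x)$ to $\mathbb R$. Even extension and (2.9) give $[h]\le C\|h\|_{(2\varepsilon)}$. By Fourier inversion and the Cauchy-Schwarz inequality,

$$\big|(\mathbf E_\vartheta-\mathbf E_{\tilde\vartheta})f(X_0)h(X_1)\big|\le Cd\,[f][h].\tag{3.2}$$

Suppose that $h\in\tilde{\mathcal H}$ solves $(\tilde P_1-e^\lambda)h=g_1+g_2$ with $g_2$ in the range of $E$. Put $S=\|h\|+[g_1]+\|g_1\|_\infty+\|g_2\|$. We claim that

$$\Big|\int v_\lambda(g_1+g_2)\Big|\le CdS.\tag{3.3}$$

Iterating the equation for $h$ gives

$$h=e^{-T\lambda}\tilde P_Th-\sum_{l=0}^{T-1}e^{-(l+1)\lambda}\tilde P_l(g_1+g_2).$$

By Lemma 2.2 and (3.1), the function $h_1=h+e^{-\lambda}g_1$ satisfies $\|h_1\|_{(\varepsilon)}\le CS$. So does $\tilde P_1h=e^\lambda h_1+g_2$. In particular $h\in\mathcal H$ and $[h]\le CS$. With $f=v_\lambda/\mu$,

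$$\int v_\lambda(\tilde P_1-e^\lambda)h=\int v_\lambda(\tilde P_1-P_1)h=\mathbf E_\vartheta\Big[f(X_0)\big(\tilde P_1h(X_0)-h(X_1)\big)\Big].$$

The last random variable has mean zero under $\tilde\vartheta$. Apply (3.2) to the pairs $(f\tilde P_1h,1)$ and $(f,h)$, and use Lemma 2.3(d). This proves (3.3).

We apply (3.3) twice. First, $g_1=(\tilde L-\lambda)g$ vanishes on $[A,\infty)$ and satisfies $[g_1]+\|g_1\|_\infty\le C|g|_2^*$. Taking $g_2=-Eg_1$ gives

$$\Big|\int v_\lambda(1-E)(\tilde L-\lambda)g\Big|\le Cd\,|g|_2^*.\tag{3.4}$$

Second, $\varphi_j(z)=(z-z_j)/(e^z-e^\lambda)$ is bounded and holomorphic near $\mathbb D_j$. Taking $g_1=0$ and $h=\varphi_j(\tilde L)E_jf$ gives

$$\Big|\int v_\lambda(\tilde L-z_j)E_jf\Big|\le Cd\,\|f\|,\qquad f\in\tilde{\mathcal H}.\tag{3.5}$$

Since $\int v_\lambda Dg=\int v_\lambda(\tilde L-\lambda)g$, the bounds (3.4) and (3.5) yield

$$\Big|\int v_\lambda Dg-\sum_{j\in\mathcal N}2\pi ij\int v_\lambda E_jg\Big|\le Cd\,|g|_2^*.$$

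By (3.1), there is $u^j$ in the range of $E_j^\top$ with $\int v_\lambda E_jf=\int u^jf\tilde m$ for all $f\in\tilde{\mathcal H}$. Then (3.5) says that $\|(\tilde L^\top-z_j)u^j\|\le Cd$. By (3.1) and Lemma 2.3(c), $|u^j-u^j(0)\tilde u_{z_j}|\le Cd$ on $[0,A]$. Take $c_j=2\pi ij\,u^j(0)$. $\Box$

**Lemma 3.2.** *We have $\mathbf E_\vartheta\|\Phi_{\hat\vartheta_n}-\Phi_\vartheta\|_w^2\le C/n$.*

*Proof.* Fix $\xi_1,\xi_2$, and let $Y_j$ be the $j$th summand of $\Phi_n$. Then $\mathbf E|Y_1|^2\le\mathbf Ee^{4\eta X_0}\le C$. Since $m\le C\mu$, the function $g(x)=\mathbf E[Y_1\mid X_0=x]$ has $\|g\|\le C$. By Lemmas 2.1 and 2.2, for $j\ge T$,

$$|\operatorname{Cov}(Y_1,Y_{j+2})|\le\mathbf E\big[|Y_1|\,|(P_j-\Pi)g(X_1)|\big]\le Cq^j\,\mathbf E\big[|Y_1|e^{\eta X_1}\big]\le Cq^j.$$

So $\operatorname{Var}\Phi_n\le C/n$ uniformly in $\xi_1,\xi_2$, and $\mathbf E\|\Phi_n-\Phi_\vartheta\|_w^2\le C/n$. By (1.3), $\|\Phi_{\hat\vartheta_n}-\Phi_\vartheta\|_w\le2\|\Phi_n-\Phi_\vartheta\|_w$. $\Box$

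*Proof of Theorem 1.2.* Choose $A$ with $\operatorname{supp}\zeta\subset(0,A)$, and let $\Lambda$ denote the left side of (2.10). We prove the stronger bound

$$\Lambda\le Cd.\tag{3.6}$$

Suppose it fails. Then there are $\vartheta_l$, $\tilde\vartheta_l$ and weights $w_l$ with $\Lambda_l>l\,d_l$. By (2.9), $\Lambda_l$ is bounded, so $d_l\to0$. Along a subsequence both parameters converge. Since $w_l\ge\langle\xi\rangle^{-2}$, their limits have the same $\Phi$. By Theorem 1.1 the limits coincide; call the limit $\vartheta^\circ$.

By Lemma 2.1, each $\lambda\in\Sigma^\circ$ is the limit of eigenvalues $\lambda^l$ belonging to $\vartheta_l$. Take $\lambda_1,\dots,\lambda_p$ from Lemma 2.6 for $\vartheta^\circ$, and put $\delta_l=\sum_i\delta_l(\lambda_i^l)$. Lemma 2.7 gives $\Lambda_l\le C\delta_l$ for large $l$. Hence $\delta_l>0$ and $d_l/\delta_l\to0$.

Define $F_\lambda^l(g)=\delta_l^{-1}\int v_\lambda^lD_lg$. By (2.11), Montel's theorem and a diagonal argument, we may assume that $F_\lambda^l(g)\to F_\lambda(g)$ locally uniformly in $\lambda$, for every $g\in C_c^\infty(0,A)$. Each limit lies in $\mathcal E$.

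For $\lambda\in\Sigma^\circ$, Lemma 3.1 gives

$$F_{\lambda^l}^l(g)=\sum_{j\ne0,\ \lambda+2\pi ij\in\Sigma^\circ}c_j^l(\lambda)\int\tilde v^l_{\lambda^l+2\pi ij}\,g+o(1)|g|_2^*,\tag{3.7}$$

uniformly in $g\in C_c^\infty(-3,A)$. The functions $\tilde v^l_{\lambda^l+2\pi ij}$ converge in $L^1(0,A)$ to the linearly independent functions $v^\circ_{\lambda+2\pi ij}$. So the coefficients converge to limits $c_j(\lambda)$, and

$$F_\lambda=\sum_{j\ne0}c_j(\lambda)v^\circ_{\lambda+2\pi ij}.$$

Apply Lemma 2.5 with both parameters equal to $\vartheta^\circ$. Part (a), with $j'=0$, excludes the second alternative of part (b) for $j\ne0$. Thus $F_\lambda=0$ on $\Sigma^\circ$ outside a thin set. By Lemma 2.4, $F_\lambda=0$ for all $\lambda$, and so all $c_j(\lambda)$ vanish.

Now (3.7) and (2.9) give $\delta_l(\lambda_i^l)/\delta_l\to0$ for each $i$. These ratios sum to one, a contradiction. This proves (3.6) and (1.4). The moment bound follows from Lemma 3.2. $\Box$

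*Proof of Theorem 1.3.* For $U\in\{U_1,U_2\}$ we have $w\ge1/(2U)$ on $[-U,U]$. Therefore

$$\|f\|_{L^2}^2\le CU^{2\sigma+1}|f|_\sigma^2+CU^{-2t}\|f\|_{H^t}^2.$$

Take $\zeta=1$ on $I$ and $\tilde\vartheta=\hat\vartheta_n$. Apply this inequality to $\zeta\alpha$, $\zeta\beta$ and $\zeta(\hat k-k)$, with $(\sigma,t,U)$ equal to $(1,r,U_1)$, $(2,r-1,U_1)$ and $(\nu_*+2,s,U_2)$ respectively. The $H^t$ norms are bounded by (A2), so Theorem 1.2 gives (1.5).

The errors in the two constants are $\int\chi\chi'\kappa$ and $\int\chi'\kappa$. Both are at most $C\sup_{[0,1]}|\kappa|\le C\|\phi\|_{H^3(0,1)}$. By (3.6) and (2.9), $\|\phi\|_{H^{-\nu_*-2}(0,1)}\le Cd$, while $\|\phi\|_{H^{s+1}(0,1)}\le C$. Interpolation bounds the errors by $Cd^{(s-2)/(s+\nu_*+3)}$, and Lemma 3.2 gives the stated rate. The last claim follows from (1.5) and the envelope in (A3), on letting $I$ increase to $(0,\infty)$. $\Box$

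## 4 Optimality of the risk bound

We use the following consequence of Theorem 2.5 and Lemma 2.9 in Tsybakov (2009).

**Lemma 4.1.** *Let $\mathbf P_\omega$, $\omega\in\{0,1\}^p$ with $p\ge8$, be laws with Kullback-Leibler divergence $\mathrm{KL}(\mathbf P_\omega,\mathbf P_0)\le p/100$. Suppose that $\|f_\omega-f_{\omega'}\|_{L^1(I)}\ge\varrho\sum_j|\omega_j-\omega_j'|$. Then every estimator $\hat f$ satisfies $\max_\omega\mathbf E_\omega\|\hat f-f_\omega\|_{L^1(I)}\ge\varrho p/C$, with an absolute constant $C$.*

Let $\psi\ne0$ be the derivative of order $\lceil\nu_*\rceil$ of a function in $C_c^\infty(0,1)$. For small $h$, choose $p\asymp1/h$ disjoint intervals $(x_j,x_j+h)\subset I$. For an integer $t\ge1$ and a small fixed $\varepsilon>0$, put

$$g=g_\omega=\varepsilon h^t\sum_{j=1}^p\omega_j\psi\Big(\frac{x-x_j}h\Big).\tag{4.1}$$

The primitive $\bar g(x)=\int_0^xg$ is supported in $I$, and $\|\bar g\|_\infty\le C\varepsilon h^{t+1}$. Interpolation between $L^2$ and $H^{-\lceil\nu_*\rceil}$ gives $\|g\|_{H^{-\nu_*}}\le C\varepsilon h^{t+\nu_*}$.

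*Proof of Theorem 1.4. The Lévy density.* Take (1.2) with $\nu=\nu_*$ and any fixed $c$, for instance $c=1$. Fix $0\le k_0\in C_c^\infty(0,\infty)$, positive on $I$. Use (4.1) with $t=s+2$, and put

$$k_\omega=k_0-c\big((xg)''+\gamma(xg)'\big).$$

These parameters lie in $\Theta$ for large $R$. They are separated as in Lemma 4.1, with $\varrho\asymp\varepsilon h^{s+1}$.

A check denotes the Laplace transform. Put

$$\sigma_\tau=\frac{1-e^{-c\gamma\tau}}\gamma,\qquad y_\tau(z)=\frac{e^{-c\gamma\tau}z}{1+\sigma_\tau z}.$$

Given $X(0)=x$, the law of $X(\tau)$ has transform $e^{-xy_\tau(z)}\check q_\omega(z)$, where

$$\check q_\omega(z)=(1+\sigma_\tau z)^{-\nu}\exp\Big\{-\int_0^\tau\!\!\int_0^\infty(1-e^{-uy_{\tau'}(z)})k_\omega(u)\,du\,d\tau'\Big\};\tag{4.2}$$

see Li (2011, Chapter 3). The case $\tau=\infty$ gives the stationary law. We claim that for $\tau\in\{1,\infty\}$,

$$\int\frac{(q_\omega-q_0)^2}{q_0}\le C\|g\|_{H^{-\nu}}^2.\tag{4.3}$$

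We have $\check k_\omega-\check k_0=c(z^2+\gamma z)\check g'$ and $\partial_\tau y_\tau=-c(y_\tau^2+\gamma y_\tau)$. Hence

$$\check q_\omega(z)=\check q_0(z)\,e^{\check g(z)}e^{-\check g(y_\tau(z))}.$$

Write $\sigma=\sigma_\tau$. Let $f_\alpha$ be the gamma density with shape $\alpha$ and scale $\sigma$, with $f_0$ the unit mass at $0$. Since $y_\tau(z)$ is affine in $(1+\sigma z)^{-1}$, Cauchy's estimates give

$$e^{-\check g(y_\tau(z))}=1+\sum_{j\ge0}c_j(1+\sigma z)^{-j},\qquad|c_j|\le C5^{-j}\|g\|_{H^{-\nu}}.$$

By (4.2), $q_0=f_\nu*M_0$ for a probability measure $M_0$. Its transform has a positive limit at $+\infty$ and is analytic for $z>-1/\sigma$. So $M_0$ has an atom at $0$ and integrates $e^{3x/(4\sigma)}$. Put $M_1=f_0+\sum_jc_jf_j$ and $M_2=\sum_{j\ge1}g^{*(j-1)}/j!$. The total variations of $M_1$ and $M_2$, weighted by $e^{3x/(4\sigma)}$, are uniformly bounded. We have

$$q_\omega-q_0=(f_\nu*g)*M_0*M_1*M_2+M_0*\sum_jc_jf_{\nu+j}.$$

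The first term is supported in $[\min I,\infty)$, where $1/q_0\le Ce^{3x/(2\sigma)}$. By Young's inequality and Plancherel's theorem, its norm in $L^2(1/q_0)$ is at most

$$C\|e^{3x/(4\sigma)}(f_\nu*g)\|_{L^2}\le C\|g\|_{H^{-\nu}}.$$

For the second term, the Cauchy-Schwarz inequality gives

$$\int\frac{(M_0*f_{\nu+j})^2}{M_0*f_\nu}\le\int\frac{f_{\nu+j}^2}{f_\nu}=\frac{\Gamma(\nu)\Gamma(\nu+2j)}{\Gamma(\nu+j)^2}\le C5^j.$$

Summing the norms proves (4.3).

The divergence KL is bounded by the left side of (4.3) and does not increase under convolution. By the chain rule, the laws of the sample satisfy

$$\mathrm{KL}(\mathbf P_\omega,\mathbf P_0)\le Cn\varepsilon^2h^{2s+2\nu_*+4}.$$

For $h=n^{-1/(2s+2\nu_*+5)}$ and small $\varepsilon$, this is at most $p/100$. Lemma 4.1 gives a lower bound of order $h^s$.

*The diffusion coefficient and the drift.* As in Gobet et al. (2004), we perturb the coefficients while keeping the invariant law fixed. Let $k=0$, and let $m$ be the gamma density with shape $\nu_*$ and scale $1/\gamma$. Use (4.1) with $t=r$, and put

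$$a_\omega=x+g/m,\qquad b_\omega=\nu_*-\gamma x+g'/m.$$

These parameters lie in a class $\Theta$ of some fixed radius $R_0$. Their generators $L^\omega$ are self-adjoint on the same space $\mathcal H=L^2(m)$, and $(L^\omega-L^0)f=(gf')'/m$.

Let $\Omega(x)=e^{\gamma x/8}$. By Lemma 2.2, there is $T_0$ with $\|\Omega P^\omega_{T_0}\|\le C$. The CIR transition law is a Poisson mixture of gamma laws. Its first term shows that the transition density of $P_T^0$ with respect to $m$ is at least $\exp\{-\gamma(x+y)/(e^{\gamma T}-1)\}$. Fix $T\ge2T_0+1$ so large that this is at least $\Omega(x)^{-2}\Omega(y)^{-2}$. For observations at step $T$ we then have

$$\mathrm{KL}(\mathbf P_\omega,\mathbf P_0)\le n\|\Omega(P_T^\omega-P_T^0)\Omega\|_{HS}^2.\tag{4.4}$$

Since $L^\omega\Omega^2\le C\Omega^2$, Jensen's inequality and symmetry give, for $\tau\le T_0$,

$$\|\Omega P_\tau^\omega(1_If)\|^2\le\int_I|f|^2(P_\tau^\omega\Omega^2)\,m\le C\|f\|^2.$$

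Let $z$ lie on the contour at distance one from $\mathbb R_-$, and put $\mathcal R_\omega=(z-L^\omega)^{-1}$. The identity

$$\mathcal R_\omega=\int_0^{T_0}e^{-z\tau}P_\tau^\omega\,d\tau+e^{-zT_0}P_{T_0}^\omega\mathcal R_\omega$$

gives $\|\Omega\mathcal R_\omega1_I\|\le Ce^{T_0|z|}$. Transpose this bound, and use the equation $L^\omega u=zu-\Omega f$ for $u=\mathcal R_\omega\Omega f$. It follows that $\mathcal R_\omega\Omega$ extends to an operator from $\mathcal H$ to $H^2(I)$ of norm at most $C|z|e^{T_0|z|}$.

For compactly supported $f_1,f_2$, the resolvent identity and two integrations by parts give

$$\int\Omega f_1\,(\mathcal R_\omega-\mathcal R_0)(\Omega f_2)\,m=\int_I\bar g\,\big[(\mathcal R_\omega\Omega f_1)'(\mathcal R_0\Omega f_2)'\big]'.$$

From $H^2(I)$ to $L^2(I)$, the map $u\mapsto u'$ is HS and the map $u\mapsto u''$ is bounded. Therefore

$$\|\Omega(\mathcal R_\omega-\mathcal R_0)\Omega\|_{HS}\le C\|\bar g\|_\infty|z|^2e^{2T_0|z|}.$$

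Multiply by $e^{Tz}$ and integrate over the contour. By Cauchy's formula, the right side of (4.4) is at most $Cn\varepsilon^2h^{2r+2}$. For $h=n^{-1/(2r+3)}$ and small $\varepsilon$, this is at most $p/100$.

Observing $(a_\omega,b_\omega,0)$ at step $T$ is the same as observing $(Ta_\omega,Tb_\omega,0)$ at step one. The latter parameters lie in $\Theta$ when $R\ge TR_0$. Since $k=0$, we have $a_\chi=a$ and $b_\chi=b$. Lemma 4.1 applies with $\varrho\asymp\varepsilon h^{r+1}$ for $a$ and $\varrho\asymp\varepsilon h^r$ for $b$. It gives lower bounds of orders $h^r$ and $h^{r-1}$. $\Box$
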